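# Auctioning Multiple Goods with Only an Aggregate Bound on Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A designer sells several goods to $I$ risk-neutral bidders who have additive private values and a common prior. She knows only that all values, summed over bidders and goods, total at most $B$. She minimizes her worst-case expected regret over priors and equilibria. I show that the minimax regret is exactly $B/e$, so that in the worst case it is worth nothing to learn how $B$ is divided. Separate second-price auctions with explicit entry fees come arbitrarily close to this value. The fees depend on rivals' messages and are sometimes negative. With at least two bidders and two goods, dominant-strategy mechanisms do strictly worse. For large markets with at least as many goods as bidders, I also find the exact trade-off between regret and subsidies. If subsidies are limited to $Be^{\kappa I}$, the minimax regret converges to $\rho(\kappa)B$, where $\rho$ is an explicit function that falls strictly from $\rho(0)=1$ to $\rho(1)=1/e$.

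## 1 Introduction

A designer without a prior still needs some information about the scale of values. In Zhang (2022), she knows an upper bound $\bar v_i^j$ on the value of each bidder $i$ for each good $j$. Her regret is the full surplus minus her revenue. Zhang shows that the minimax regret is $\sum_j\max_i\bar v_i^j/e$ and that separate second-price auctions with random reserves attain it. Each reserve is calibrated to one of the bounds. Although all Bayesian mechanisms are allowed, a dominant-strategy mechanism is optimal.

In this paper, I ask whether the designer needs to know the individual bounds, or only their total. Zhang motivates the bounds by bidders' budgets. A seller may well know how much money is in a market without knowing who holds it or which goods it is meant for. I therefore assume that she knows only that
$$\sum_i\sum_j v_i^j\le B .$$
If she were told individual bounds adding up to $B$, her regret would be at most $B/e$, with equality when each good has one interested bidder. With one good or one bidder she can guarantee $B/e$ without being told, by an anonymous reserve or by grand bundling (Zhang, 2022, Remarks 2 and 7). With several of each, she does not know where to set the reserves.

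The main result is that the minimax regret is still $B/e$, for any numbers of bidders and goods. It is approached by a *separate second-price auction with entry fees*. Each bidder submits bids and buys a probability of admission to the auctions. The price of admission depends only on the bids of those rivals who buy admission for sure. Nobody reports a belief. The guarantee holds in every equilibrium under every common prior. An equilibrium exists whenever the prior is finitely supported, has a density, or is independent across bidders.

To see how the fees work, consider two bidders and the limiting form of the mechanism. Admission with probability $\alpha$ costs $(e^{\alpha-1}-e^{-1})c$. This is the tariff of Bergemann and Schlag (2008) for a buyer whose value is known to be at most $c$. Bidder 1 faces
$$c=\begin{cases}B/2+e\,\bigl(B/2-\text{total bid of bidder 2}\bigr)&\text{if bidder 2 buys sure admission,}\\ B/2&\text{otherwise,}\end{cases}$$
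and bidder 2 is treated symmetrically. Suppose that the prior is Zhang's worst case for a division $B=h_1+h_2$ unknown to the designer. If bidder 2 acts as though his own $c$ were $h_2$, he buys sure admission with probability $1/e$, and then bids $h_2$ in total. So bidder 1 expects $c$ to be $B-h_2=h_1$. In equilibrium each bidder faces the tariff that an informed designer would have chosen. The proof shows that the same guarantee survives arbitrary correlation.

The price $c$ can be negative, and with many bidders it can be very large. The second result shows that this is unavoidable, and measures the cost of limiting it. Let the number $I$ of bidders grow, with at least as many goods as bidders. If no bidder may receive more than $Be^{\kappa I}$, the minimax regret converges to $\rho(\kappa)B$, with $\rho$ given in (8). With subexponential subsidies, the designer loses almost all of $B$ in the worst case. She reaches $B/e$ in the limit if and only if $\kappa\ge1$.

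Thus the value of Zhang's problem survives the loss of the individual bounds, but the optimality of dominant strategies does not. Dominant-strategy mechanisms are strictly suboptimal with two bidders and two goods. In the large markets just described, their minimax regret is $B-(1+o(1))B/\ln I$.

The construction also applies to other joint restrictions on values. For every compact, downward-closed set of value profiles, the minimax regret is between $1/e$ and $0.466$ times the largest possible surplus. For digital goods it is exactly $1/e$ times that surplus.

After the related work, Section 2 gives the model and Section 3 the method. Section 4 proves the main result and Section 5 the trade-off. Section 6 treats special cases, Section 7 discusses extensions, and Section 8 concludes.

### 1.1 Related Work

The closest work is Zhang (2022), whose criterion and worst-case distribution I use. Koçyiğit, Kuhn and Rujeerapaiboon (2024) solve the symmetric case of that problem among dominant-strategy mechanisms. Anunrojwong, Balseiro and Besbes (2022, 2023) and Anunrojwong (2026) find minimax regret dominant-strategy auctions for one or several identical units. In these papers each value has its own known range. Here the restriction ties the bidders together. Bandi and Bertsimas (2014) allow uncertainty sets of that kind, but maximize worst-case revenue. Che and Zhong (2021) use information about sums of values for a single buyer.

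Chung and Ely (2007) and Chen and Li (2018) ask when worst-case reasoning justifies dominant strategies. Bachrach, Chen, Talgam-Cohen, Yang and Zhang (2026) show that it does for a single good when the seller knows the expected surplus, even with arbitrary correlation. I find a failure with several goods and determine its asymptotic size. For the cost of dominant strategies under a known prior, see Yin (2026).

Fees that depend on rivals' reports go back to Crémer and McLean (1988), who need a known prior and a condition on beliefs. Caillaud and Robert (2005), Azar, Chen and Micali (2012) and Brooks (2013) let an ignorant seller draw on the bidders' knowledge of the prior. Learning the prior would not by itself answer my question, since one must still bound the regret under every correlated prior. Robert (1991) observes that limits on transfers obstruct surplus extraction near independence. My lower bound is a quantitative argument in that spirit.

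Several tools are borrowed. Yao (2015) adds entry fees to second-price auctions. Du (2018) and Brooks and Du (2021, 2024) bound revenue in all equilibria by weighting local upward deviations. Brooks and Du also build transfers from conditional expectations under an independent reference distribution, as I do in Section 5. What is new here, to my knowledge, is the use of such transfers to exploit a joint restriction on private values, together with the resulting minimax value and trade-off.

## 2 Model

There are bidders $i\in\mathcal I=\{1,\dots,I\}$ and indivisible goods $j\in\mathcal J=\{1,\dots,J\}$, supplied at no cost. Bidder $i$ privately knows his value vector $v_i\in\mathbb R_+^J$. Write $|v_i|=\sum_jv_i^j$. The full surplus at a profile $v$ is $W(v)=\sum_j\max_iv_i^j$.

The designer knows that $v\in V$. The set $V\ne\{0\}$ is nonempty, compact and *downward closed*: if $v\in V$ and $0\le v'\le v$, then $v'\in V$. Put
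$$B=\max_{v\in V}\sum_i|v_i|,\qquad \bar W=\max_{v\in V}W(v).$$
The main case is $V_B=\{v\ge0:\sum_i|v_i|\le B\}$, for which $\bar W=B$. The bidders share a prior on $V$, which the designer does not know.

A mechanism has measurable message sets, feasible allocation probabilities $q_i(m)\in[0,1]^J$, and payments $t_i(m)\in\mathbb R$. Bidder $i$'s payoff is $v_i\cdot q_i(m)-t_i(m)$. An equilibrium is a Bayes Nash equilibrium, possibly mixed, with integrable payments. I impose two requirements on mechanisms.

**(PS)** Each bidder has a message that gives him a nonnegative payoff whatever his values and the other messages.

**(EX)** An equilibrium exists under every finitely supported prior on $V$.

The first is Zhang's participation security. The second stops the designer from obtaining a vacuous guarantee through a mechanism without equilibria.

Given a prior and an equilibrium, the *expected regret* is $ER=\mathbb E[W(v)-\sum_it_i]$. It is nonnegative by (PS). The *regret cap* of a mechanism is the supremum of $ER$ over all priors on $V$ and all equilibria. The *minimax regret* $MR(V)$ is the infimum of the regret cap over mechanisms.

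## 3 Methodology

I bound $MR(V)$ from both sides. For the lower bounds, I construct finitely supported priors under which every equilibrium of every mechanism in the relevant class has high regret.

For the upper bounds, I do not solve for equilibria. I use only that bids are truthful and that no bidder wants to buy one more increment of admission probability. These constraints bound $ER$ by the expectation of an explicit function of values and messages. The fees are then chosen to keep this function below a constant at every message profile whose bids lie in $V$. Because the last step is pointwise, it covers all priors and all equilibria at once.

## 4 Main Result

I define the mechanism in Section 4.1 and the priors in Section 4.2. The statements are in Section 4.3 and the proofs in Section 4.4.

### 4.1 Separate Second-price Auction with Entry Fees

Fix an integer $N\ge1$, probabilities $0=\alpha_0\le\dots\le\alpha_N\le1$, and $\varepsilon\in(0,1)$. In an *entry auction*, bidder $i$ submits a bid vector $b_i\ge0$ with $|b_i|\le B$ and a *level* $s_i\in\{0,\dots,N\}$. His fee $f_i$ is a bounded measurable function of all levels and of the other bidders' bids. It is zero when $s_i=0$.

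- With probability $1-\varepsilon$, each bidder pays his fee and is admitted with probability $\alpha_{s_i}$, independently of the others. Each good is sold by a second-price auction without reserve among the admitted bidders.
- With probability $\varepsilon$, no fees are paid and one bidder is chosen uniformly. Each good receives a price drawn uniformly from $[0,B]$. He buys the goods for which his bid exceeds the price.

The second branch serves only to make truthful bidding strictly optimal.

The mechanism $\mathcal M_{N,\varepsilon}$ is the following entry auction. Let
$$\alpha_s=\frac sN,\qquad \gamma=\frac N{N+1},\qquad p=\gamma^N .$$
Then $1/e<p\le1/2$, and $p\to1/e$ as $N\to\infty$. For $D\subseteq\mathcal I$, let
$$G(D,b)=\sum_j\sum_{i\in D}\Bigl(b_i^j-\max_{k\in D\setminus\{i\}}b_k^j\Bigr)^+ ,$$
where an empty maximum is zero. This is the bidders' surplus from second-price auctions held among the members of $D$. Let $\mathbb E_p$ denote expectation when $D$ contains each bidder independently with probability $p$, and set
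$$\Gamma=\max_{v\in V}\mathbb E_p\,G(D,v).$$
For proper subsets $D$ of $\mathcal I$, define prices by induction on $|D|$:
$$p\,(I-|D|)\,c(D,b)=\Gamma-G(D,b)+(1-p)\sum_{i\in D}c(D\setminus\{i\},b).\tag{1}$$
The price $c(D,b)$ is continuous and depends only on the bids of the members of $D$. The fee is
$$f_i=(\gamma^{N-s_i}-p)\,c_i,\qquad c_i=c\bigl(\{k\ne i:s_k=N\},\,b\bigr).\tag{2}$$
Note that $c_i$ does not depend on bidder $i$'s message.

For $V=V_B$ and $I=2$, one has $\Gamma=pB$, $c(\emptyset,b)=B/2$ and $c(\{k\},b)=B/2+(B/2-|b_k|)/p$. The example in the introduction is the limit as $N\to\infty$.

### 4.2 Joint Distributions

For $0<a<h$ and $U$ uniform on $(0,1)$, the variable $X_{a,h}=\min\{h,a/U\}$ has an equal-revenue distribution. Its mean is $a+a\ln(h/a)$. A *grid version* of it is obtained by rounding down to a grid $a=x_0<\dots<x_m=h$. A grid version $X$ satisfies $\Pr(X\ge x_l)=a/x_l$, and its mean tends to that of $X_{a,h}$ as the mesh vanishes.

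The priors are built in three steps.

**Step 1: Separate interests.** Choose a set $\mathcal I'$ of bidders and, for $i\in\mathcal I'$, vectors $\omega_i\in\mathbb R_+^J$ with $|\omega_i|=1$ and disjoint supports. All other bidders have zero values.

**Step 2: Independent scales.** For $i\in\mathcal I'$, let $v_i=X_i\omega_i$, where the $X_i$ are independent grid versions of $X_{a_i,h_i}$.

**Step 3: Conditioning.** Let $\eta=\Pr(\sum_iX_i>B)$, and suppose that $\eta<1$. Condition on the event $\sum_iX_i\le B$.

With $a_i=h_i/e$, the first two steps give a discrete form of Zhang's worst case. The third step matters only when subsidies are limited.

### 4.3 Formal Statements

**Theorem 1.** *For all $I,J\ge1$, $MR(V_B)=B/e$. The regret cap of $\mathcal M_{N,\varepsilon}$ on $V_B$ is at most $\bigl((\tfrac N{N+1})^N+\varepsilon\bigr)B$.*

**Theorem 2.** *For every compact, downward-closed $V$,*
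$$\frac{\bar W}e\le MR(V)\le\min\Bigl\{\frac Be,\ \frac{2(e-1)}{e^2}\,\bar W\Bigr\}.$$

### 4.4 Proof of Theorems 1 and 2

#### 4.4.1 Upper Bound on Regret

Consider any entry auction. Given values and levels, let $A$ be the random set of admitted bidders, and define
$$u_i=\mathbb E_A\sum_j\Bigl(v_i^j-\max_{k\in A\setminus\{i\}}v_k^j\Bigr)^+\in[0,|v_i|].$$
This is the value of admission to bidder $i$ when bids are truthful. For $s_i<N$, let $f_i^+$ be his fee after his level is raised by one.

**Lemma 1.** *Every entry auction satisfies (PS) and (EX). In every equilibrium under every prior on $V$, bids are truthful almost surely,*
$$\mathbb E\bigl[\mathbf 1\{s_i=s\}(f_i^+-f_i)\bigr]\ge(\alpha_{s+1}-\alpha_s)\,\mathbb E\bigl[\mathbf 1\{s_i=s\}u_i\bigr]\qquad\text{for all $i$ and $s<N$},\tag{3}$$
*and*
$$ER\le(1-\varepsilon)\sum_i\mathbb E[u_i-f_i]+\varepsilon B.\tag{4}$$

*Proof.* Level zero with a zero bid secures participation.

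A bidder's bid affects neither his own fee nor anybody's admission. Truthful bidding is therefore optimal in the first branch, at every level and against all rival messages. In the second branch his expected payoff is
$$\frac1{IB}\sum_j\Bigl(v_i^jb_i^j-\tfrac12(b_i^j)^2\Bigr),$$
which has the unique maximizer $b_i=v_i$. So truthful bidding is strictly optimal at every level.

Once bids are fixed at the truth, a finitely supported prior leaves a finite game in levels. That game has a mixed equilibrium, which proves (EX).

Inequality (3) says that bidder $i$ does not gain by choosing $s+1$ whenever he would have chosen $s$.

For (4), fix $A$ and a good. The sale price plus the winner's surplus equals the highest admitted value, taken to be zero if $A$ is empty. If the highest value overall is larger, its owner is not admitted, and his term in $u_i$ equals the difference. Summing over goods and averaging over $A$, the second-price revenue plus $\sum_iu_i$ is at least $W(v)$. Regret in the first branch is thus at most $\sum_i(u_i-f_i)$. In the second branch it is at most $B$. ∎

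The next lemma is where the designer's knowledge of $V$ enters.

**Lemma 2.** *Let $v\in V$, $D\subseteq\mathcal I$ and $d_i=\mathbf 1\{i\in D\}$. Then*
$$\Psi(D):=G(D,v)-\sum_i(d_i-p)\,c(D\setminus\{i\},v)\le\Gamma.$$

*Proof.* For $D\ne\mathcal I$,
$$\Psi(D)=G(D,v)-(1-p)\sum_{i\in D}c(D\setminus\{i\},v)+p\,(I-|D|)\,c(D,v)=\Gamma$$
by (1). It remains to consider $D=\mathcal I$. Under $\mathbb E_p$, the variable $d_i-p$ has mean zero and is independent of $D\setminus\{i\}$. Hence $\mathbb E_p\Psi(D)=\mathbb E_pG(D,v)$, and
$$p^I\bigl(\Psi(\mathcal I)-\Gamma\bigr)=\mathbb E_p\Psi(D)-\Gamma=\mathbb E_pG(D,v)-\Gamma\le0 .\qquad∎$$

The independent draw of $D$ is only a device in this proof. In equilibrium, levels may be correlated with each other and with values in any way.

**Proposition 1.** *The regret cap of $\mathcal M_{N,\varepsilon}$ is at most $\Gamma+\varepsilon B$. Moreover, $\Gamma\le\min\{pB,\,2p(1-p)\bar W\}$.*

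*Proof.* Fix a prior and an equilibrium. Let $D=\{i:s_i=N\}$ and $d_i=\mathbf 1\{i\in D\}$. Since $\gamma^{-1}-1=1/N$, equation (2) gives $f_i^+-f_i=\gamma^{N-s_i}c_i/N$. Summing (3) over $s<N$ yields
$$\mathbb E\bigl[(1-d_i)\gamma^{N-s_i}c_i\bigr]\ge\mathbb E\bigl[(1-d_i)u_i\bigr].$$
The fee can be written as $f_i=(1-d_i)\gamma^{N-s_i}c_i+(d_i-p)c_i$. Therefore
$$\sum_i\mathbb E[u_i-f_i]\le\mathbb E\Bigl[\sum_{i\in D}u_i-\sum_i(d_i-p)c_i\Bigr].\tag{5}$$
All members of $D$ are admitted for sure, so $\sum_{i\in D}u_i\le G(D,v)$. By Lemma 2, the right side of (5) is at most $\Gamma$. The first claim now follows from (4).

For the second claim, let $k_j(x)$ be the number of bidders whose value for good $j$ exceeds $x$. The contribution of good $j$ to $G(D,v)$ is the length of the set of $x\ge0$ at which exactly one of these bidders is in $D$. Thus
$$\mathbb E_pG(D,v)=\sum_j\int_0^{\max_iv_i^j}k_j(x)\,p\,(1-p)^{k_j(x)-1}\,dx .$$
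The integrand is at most $p\,k_j(x)$, which gives the bound $pB$. Also, since $1/3<p\le1/2$, the sequence $kp(1-p)^{k-1}$ is maximized at $k=2$. This gives the bound $2p(1-p)\bar W$. ∎

**Remark 1.** Proposition 1 says something even about a designer who knows the prior. Under every finitely supported prior on $V_B$, her optimal Bayesian revenue is at least $\mathbb EW-B/e$. No independence or Crémer–McLean condition is needed.

#### 4.4.2 Lower Bound on Regret

Say that a mechanism has *subsidies at most $L$* if $t_i(m)\ge-L$ for all $i$ and $m$.

**Proposition 2.** *Take a prior from Section 4.2 and a mechanism satisfying (PS) with subsidies at most $L\geq 0$. In every equilibrium,*
$$ER\ge\sum_{i\in\mathcal I'}\bigl[\mathbb EX_i-a_i-(2h_i+L)\eta\bigr],\tag{6}$$
*where $\mathbb EX_i$ is computed before conditioning. If $\eta=0$, then $ER\ge\sum_{i\in\mathcal I'}(\mathbb EX_i-a_i)$ without any restriction on subsidies.*

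*Proof.* The argument is that of Myerson (1981), with an error term. All expectations in this proof are taken before conditioning.

Fix $i\in\mathcal I'$ and drop his index from $a_i$, $h_i$ and his grid. At a profile in the support of the prior, let $t$ be his expected equilibrium payment. Let $q\in[0,1]$ be the expectation of $\omega_i\cdot q_i$ at that profile. The events
$$F_l=\Bigl\{x_l+\sum_{k\ne i}X_k\le B\Bigr\}$$
decrease in $l$. Define
$$Q_l=\mathbb E[q(x_l,X_{-i})\mathbf 1_{F_l}],\qquad P_l=\mathbb E[t(x_l,X_{-i})\mathbf 1_{F_l}],\qquad U_l=x_lQ_l-P_l .$$
By (PS), $U_0\ge0$. Type $x_{l+1}$ can imitate type $x_l$, so
$$\begin{aligned}U_{l+1}&\ge\mathbb E\bigl[\bigl(x_{l+1}q(x_l,X_{-i})-t(x_l,X_{-i})\bigr)\mathbf 1_{F_{l+1}}\bigr]\\&\ge U_l+(x_{l+1}-x_l)Q_l-(h+L)\Pr(F_l\setminus F_{l+1}).\end{aligned}$$
If $F_{l+1}$ is empty, the first inequality reads $0\ge0$. The second holds because $x_{l+1}q-t\le h+L$. Adding up these inequalities,
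$$U_l\ge\sum_{r<l}(x_{r+1}-x_r)Q_r-(h+L)\Pr(F_l^c).$$
Let $\phi_l=\Pr(X_i=x_l)$, so that $\sum_l\phi_l\Pr(F_l^c)=\eta$. Then
$$\sum_l\phi_lP_l\le\sum_{l<m}\Bigl[\phi_lx_l-\frac a{x_{l+1}}(x_{l+1}-x_l)\Bigr]Q_l+\phi_mhQ_m+(h+L)\eta\le a+(h+L)\eta.\tag{7}$$
Here each bracket vanishes because $\phi_l=a/x_l-a/x_{l+1}$, and $\phi_mh=a$.

Bidders outside $\mathcal I'$ pay at most zero in expectation. The surplus is $\sum_iX_i$, and $\mathbb E[X_i\mathbf 1\{\sum_kX_k\le B\}]\ge\mathbb EX_i-h_i\eta$. Together with (7), this shows that $(1-\eta)ER$ is at least the right side of (6). Since $ER\ge0$, (6) follows.

If $\eta=0$, every $F_l$ has probability one and the bound on subsidies is not used. ∎

To finish, choose $\bar v\in V$ with $W(\bar v)=\bar W$. For each good, keep one highest value and set the others to zero. Let $\mathcal I'$ consist of the bidders with $h_i:=|\bar v_i|>0$, and put $\omega_i=\bar v_i/h_i$ and $a_i=h_i/e$. Then $\sum_ih_i=\bar W\le B$, so $\eta=0$. The prior is supported in $V$ because $V$ is downward closed.

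By (EX) and Proposition 2, refining the grids gives
$$MR(V)\ge\sum_ia_i\ln(h_i/a_i)=\bar W/e .$$
Proposition 1 gives the upper bounds as $N\to\infty$ and $\varepsilon\to0$. This proves Theorems 1 and 2. ∎

## 5 Limited Subsidies

### 5.1 Formal Statement

Let $MR_L(V_B)$ be the minimax regret among mechanisms with subsidies at most $L$. For $\kappa\ge0$, define
$$\rho(\kappa)=\sup_{0<a<h}\frac{a\ln(h/a)}{\kappa+\Lambda(a,h)},\qquad\Lambda(a,h)=\ln\int_0^1e^{\min\{h,\,a/\tau\}}\,d\tau .\tag{8}$$

**Theorem 3.** *Let $I\to\infty$ with $J\ge I$. Let $L_I\ge0$ satisfy $\frac1I\ln(1+L_I/B)\to\kappa\in[0,\infty)$. Then*
$$MR_{L_I}(V_B)\to\rho(\kappa)B .$$
*The limit is the same under the two-sided restriction $|t_i|\le L_I$. The function $\rho$ is continuous. It decreases strictly on $[0,1]$ from $\rho(0)=1$, and equals $1/e$ on $[1,\infty)$.*

The idea is as follows. Nature can draw independent values and discard the profiles that violate the aggregate bound. If these profiles have probability much smaller than $B/L$, the designer cannot exploit the resulting correlation. Conversely, I construct fees of size about $L$ that hold her regret to the level that such priors force.

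### 5.2 Proof of Theorem 3

#### 5.2.1 Lower Bound on Regret

**Proposition 3.** *Let $J\ge I$, $L\ge0$, $0<a<h$ and $\kappa'>0$. Then*
$$MR_L(V_B)\ge B\,\frac{a\ln(h/a)-2he^{-\kappa'I}}{\kappa'+\Lambda(a,h)}-ILe^{-\kappa'I}.\tag{9}$$
*The bound holds even if the designer may select the equilibrium.*

*Proof.* Let $Y_1,\dots,Y_I$ be independent copies of a grid version of $X_{a,h}$, and put $C=\kappa'+\Lambda(a,h)$. In Section 4.2, let bidder $i$ value only good $i$, at $X_i=BY_i/(IC)$. Rounding down gives $\mathbb Ee^{Y_i}\le e^{\Lambda(a,h)}$. By Markov's inequality,
$$\eta=\Pr\Bigl(\sum_iY_i>IC\Bigr)\le e^{-\kappa'I}.$$
Apply Proposition 2 and refine the grid. ∎

#### 5.2.2 Upper Bound on Regret

A *design* consists of a strictly positive probability vector $(\mu_0,\dots,\mu_N)$ and numbers $y_s\in[0,1]$ with $y_N=1$. With $T_s=\sum_{r\ge s}\mu_r$, these must satisfy
$$\sum_{s<N}(1-y_s)\frac{\mu_s}{T_{s+1}}\le1.\tag{10}$$
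Put
$$R=\sum_s\mu_sy_s,\qquad w_s=\frac{y_s}R,\qquad\nu_s=\mu_sw_s,\qquad H=\sum_{s:\nu_s>0}\nu_s\ln w_s .$$
Thus $\nu$ is a probability vector, and $H\ge0$ is its relative entropy with respect to $\mu$. The number $R$ will determine the regret, and $H$ the growth rate of the fees.

**Proposition 4.** *Fix a design, $I\ge2$, $K\ge1$ and $\varepsilon\in(0,1)$. Let $\delta$ be the probability that $\prod_{i=1}^{I-1}w_{s_i}>K$ when the $s_i$ are independent with law $\nu$. Then some entry auction has $|t_i|\le(IK+1)B$ and regret cap at most $(R+\delta+\varepsilon)B$ on $V_B$.*

*Proof.* Let $\mathbb E_\mu$ refer to independent levels with law $\mu$. Define functions of the levels by
$$Z_k=\min\Bigl\{K,\prod_{i\ne k}w_{s_i}\Bigr\},\qquad Z=\max_k\,y_{s_k}Z_k .$$
They take values in $[0,K]$. Since $Z\le R\prod_iw_{s_i}$, we have $\mathbb E_\mu Z\le R$. Changing measure from $\mu$ to $\nu$ on the event $\prod_{i\ne k}w_{s_i}\le K$ gives $\mathbb E_\mu Z_k\ge1-\delta$.

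For a function $F$ of the levels, write
$$\Delta_iF=\mathbb E_\mu[F\mid s_1,\dots,s_i]-\mathbb E_\mu[F\mid s_1,\dots,s_{i-1}].$$
Define
$$g_i=B\,\Delta_iZ-\sum_{k\ne i}|b_k|\,y_{s_k}\,\Delta_iZ_k .$$
The function $g_i$ does not depend on $b_i$, and $|g_i|\le IKB$. For fixed messages of the others, its $\mu$-average over $s_i$ is zero.

Because $\Delta_kZ_k=0$, the sums telescope:
$$\sum_ig_i=B(Z-\mathbb E_\mu Z)-\sum_k|b_k|\,y_{s_k}(Z_k-\mathbb E_\mu Z_k).$$
For $b\in V_B$ we have $\sum_k|b_k|y_{s_k}Z_k\le BZ$. Hence
$$\sum_ig_i\ge\sum_k|b_k|\,y_{s_k}-(R+\delta)B.\tag{11}$$

Now define the auction by $\alpha_0=0$ and
$$\alpha_{s+1}-\alpha_s=(1-y_s)\frac{\mu_s}{T_{s+1}},\qquad f_i=\frac1{T_{s_i}}\sum_{r\ge s_i}\mu_r\,g_i(r,s_{-i},b_{-i}).$$
By (10), $\alpha_N\le1$. The fee vanishes at $s_i=0$ and is at most $IKB$ in absolute value. A bidder's payment for goods lies in $[0,B]$, so $|t_i|\le(IK+1)B$.

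By construction, $f_i=g_i$ when $s_i=N$, and
$$f_i=g_i+\frac{T_{s+1}}{\mu_s}(f_i^+-f_i)\qquad\text{when }s_i=s<N .$$
In any equilibrium, (3) therefore gives $\mathbb Ef_i\ge\mathbb E[g_i+(1-y_{s_i})u_i]$. Using $u_i\le|v_i|$ and (11),
$$\sum_i\mathbb E[u_i-f_i]\le\mathbb E\sum_i\bigl(y_{s_i}|v_i|-g_i\bigr)\le(R+\delta)B .$$
The claim follows from (4). ∎

**Remark 2.** The *geometric design* has $T_s=\gamma^s$ and $y_s=\mathbf 1\{s=N\}$. It satisfies (10) with equality, and has $R=p$ and $H=\ln(1/p)<1$. With $K=e^{I-1}$ one gets $\delta=0$. So for every $I\ge2$ and every $J$, transfers bounded by $(Ie^{I-1}+1)B$ suffice to approach $B/e$.

#### 5.2.3 Matching the Bounds

**Lemma 3.** *For each $\kappa\in(0,1)$ there is a sequence of designs along which $H\to\kappa$ and $R\to R^*$, where $1/e<R^*\le\rho(\kappa)$.*

*Proof.* For $z\in(0,1/e)$ and $h>0$, put
$$a=zh,\qquad X(\tau)=\min\{h,a/\tau\},\qquad y(\tau)=e^{X(\tau)-h}.$$
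Then $y=1$ on $(0,z]$. As $h$ runs from $0$ to $\infty$, the integral $\int_z^1(1-y(\tau))\,d\tau/\tau$ increases continuously and strictly from $0$ to $\ln(1/z)>1$. So there is a unique $h=h(z)$, continuous in $z$, such that
$$\int_z^1\frac{1-y(\tau)}\tau\,d\tau=1.\tag{12}$$
For this $h$, let
$$R(z)=\int_0^1y,\qquad H(z)=\int_0^1\frac y{R(z)}\ln\frac y{R(z)} .$$

I first show that $H(z)$ takes every value in $(0,1)$. Restricting (12) to $\tau\ge2z$ gives $(1-e^{-h/2})\ln\frac1{2z}\le1$. As $z\to0$, it follows that $h\to0$, that $y\to1$ uniformly, and that $H(z)\to0$. As $z\to1/e$, equation (12) forces $h\to\infty$. Then $y\to\mathbf 1_{(0,1/e)}$ almost everywhere, and $H(z)\to1$ by bounded convergence. By continuity, we can choose $z$ with $H(z)=\kappa$. Put $R^*=R(z)$.

Since $y/R^*=e^{X-\Lambda(a,h)}$, we have $\kappa+\Lambda(a,h)=\frac1{R^*}\int_0^1yX$. By (12), $\int_0^1(1-y)X=a$, and so $\int_0^1yX=a\ln(h/a)$. Therefore
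$$R^*=\frac{a\ln(h/a)}{\kappa+\Lambda(a,h)}\le\rho(\kappa).$$

Next,
$$\bigl(1-y(\tau)\bigr)\Bigl(1-\frac1{e\tau}\Bigr)\le\Bigl(1-\frac1{e\tau}\Bigr)^+,$$
with strict inequality for $\tau>1/e$. Integrating over $(0,1)$ and using (12) gives $1-R^*-1/e<1-2/e$. That is, $R^*>1/e$.

Finally, discretize. Let $T_s=z^{s/N}$ for $0\le s\le N$, let $\mu_s=T_s-T_{s+1}$ for $s<N$, and let $\mu_N=z$. By (12), the sums
$$S_N=\sum_{s<N}\bigl(1-y(T_s)\bigr)\frac{\mu_s}{T_{s+1}}$$
tend to $1$. Set $y_s=1-(1-y(T_s))/\max\{1,S_N\}$. This is a design. Since $y$ is continuous and bounded away from zero, its $R$ and $H$ converge to $R^*$ and $\kappa$ as $N\to\infty$. ∎

I now complete the proof of Theorem 3.

*Elementary properties of $\rho$.* Jensen's inequality gives $\Lambda(a,h)\ge a+a\ln(h/a)$, so $\rho\le1$. Taking $a=h/e$ and $h\to\infty$, and using $\Lambda\le h$, gives $\rho\ge1/e$. At $\kappa=0$, shrinking $a$ and $h$ in proportion sends the ratio in (8) to $\ln(h/a)/(1+\ln(h/a))$. Hence $\rho(0)=1$.

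The function $1/\rho$ is a finite infimum of increasing affine functions of $\kappa$. It is therefore nondecreasing, concave and upper semicontinuous, and hence continuous on $[0,\infty)$.

*Lower limit.* For $\kappa'>\kappa$, both error terms in (9) vanish as $I\to\infty$. Letting $\kappa'\downarrow\kappa$ and optimizing over $(a,h)$ gives $\liminf MR_{L_I}(V_B)\ge\rho(\kappa)B$.

*Upper limit.* If $\kappa=0$, keeping all goods gives regret at most $B=\rho(0)B$.

If $\kappa>0$, take any design with $H<\kappa$. Choose $\kappa_1\in(H,\kappa)$ and apply Proposition 4 with $K=e^{\kappa_1I}$. The law of large numbers gives $\delta\to0$, and $(IK+1)B\le L_I$ for large $I$. Hence the upper limit of the minimax regret is at most $RB$, even under the two-sided restriction.

For $\kappa\in(0,1)$, use the designs of Lemma 3 at $\kappa_0<\kappa$ and let $\kappa_0\uparrow\kappa$. By continuity, the upper limit is at most $\rho(\kappa)B$.

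For $\kappa\ge1$, the geometric designs bound the upper limit by $B/e$. Since the lower limit is at least $\rho(\kappa)B\ge B/e$, the limit is $B/e$ and $\rho(\kappa)=1/e$.

*Strict monotonicity.* The concave function $1/\rho$ equals $e$ at $1$. By Lemma 3 it is below $e$ on $[0,1)$. It is therefore strictly increasing on $[0,1]$. ∎

## 6 Special Cases

### 6.1 Dominant-Strategy Mechanisms

A *dominant-strategy mechanism* is a direct mechanism in which truthful reporting is optimal and gives a nonnegative payoff against every profile of rival reports. Each bidder may report any nonnegative vector with total at most $B$. Let $MR^{DS}(V_B)$ be the minimax regret in this class under truthful reporting.

**Proposition 5.**

1. *If $I=1$ or $J=1$, then $MR^{DS}(V_B)=B/e$.*
2. *If $I,J\ge2$, then $MR^{DS}(V_B)>(1/e+0.006)B$.*
3. *As $I\to\infty$ with $J\ge I$, $MR^{DS}(V_B)=B-(1+o(1))B/\ln I$.*

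*Proof.* Subsidies are useless in this class. The constraints of the zero type give $t_i(0,v_{-i})\le0$ and $t_i(v)\ge t_i(0,v_{-i})$. Replacing $t_i(v)$ by $t_i(v)-t_i(0,v_{-i})$ therefore weakly raises revenue and makes all payments nonnegative. It preserves incentives, and the zero report then secures participation. So Propositions 2 and 3 apply with $L=0$.

*Part 1.* The lower bound follows as in Section 4.4.2. For $J=1$, Zhang's auction with every bound equal to $B$ has regret at most $B/e$. For $I=1$, offer the grand bundle at a price $r$ with density $1/r$ on $[B/e,B]$. Revenue is then $(|v_1|-B/e)^+$.

*Part 2.* Normalize $B=1$. Let bidders 1 and 2 value only goods 1 and 2, respectively, and let all other values be zero. Consider the two priors under which their values are independent copies of $X_{h_i/e,h_i}$, with
$$(h_1,h_2)=(0.5,0.5)\qquad\text{or}\qquad(h_1,h_2)=(0.1,0.9).$$

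Fix one bidder's rival's value. His probability $q(x)$ of receiving his good at value $x$ is nondecreasing, and his payment satisfies $t(x)\le xq(x)-\int_0^xq$. Integrating against the law of $X_{h/e,h}$ gives
$$S_h:=\frac he-\mathbb E\,t\ \ge\ \frac he\bigl(1-q(h)\bigr)+\int_0^{h/e}q\ \ge\ 0 .$$
Expected surplus is $2/e$ under either prior. So regret is at least $1/e$ plus the expectation of bidder 1's shortfall $S_{h_1}$.

Now fix bidder 2's value at $x'\in(0.9/e,0.5)$. Its densities under the two priors are $0.5/(ex'^2)$ and $0.9/(ex'^2)$. With $\theta=q(0.1)$ for bidder 1,
$$0.5\,S_{0.5}+0.9\,S_{0.1}\ge0.5\Bigl(\frac{0.5}e-0.1\Bigr)\theta+\frac{0.09}e(1-\theta)\ge\frac{0.09}e .$$
Integrating over $x'$, the two regrets add up to at least
$$\frac2e+\frac{0.09}{e^2}\Bigl(\frac e{0.9}-2\Bigr)>\frac2e+0.0124 .$$
One of them therefore exceeds $1/e+0.0062$.

*Part 3.* For the lower bound, use (9) with
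$$L=0,\qquad h=(\ln I)^{-2},\qquad a=\frac{(\ln I)^2}I,\qquad\kappa'=\frac{2\ln I}I .$$
Put $M=a\ln(h/a)=(1+o(1))\,a\ln I$. Since $e^x-1\le(1+h)x$ for $0\le x\le h\le1$,
$$\Lambda(a,h)\le(1+h)(M+a)=M+a+o(a).$$
Both $\kappa'$ and $he^{-\kappa'I}$ are $o(a)$. So the right side of (9) is at least
$$B\,\frac{M-o(a)}{M+a+o(a)}=B-(1+o(1))\frac B{\ln I}.$$

For the upper bound, combine the entry fees of Yao (2015) with a log-uniform price, as in Eren and Maglaras (2010). Let $\ell=B/(I\ln I)$ and $\beta=1/(1+\ln(B/\ell))$. Draw a fee $r$ that is zero with probability $\beta$ and has density $\beta/r$ on $[\ell,B]$. Run second-price auctions among all bidders. If a bidder's reported surplus from them is at least $r$, he receives his goods and pays the second prices plus $r$. Otherwise he receives and pays nothing.

Each bidder obtains his best option from a menu that does not depend on his report, so this is a dominant-strategy mechanism. A bidder with surplus $u$ pays an expected fee of $\beta(u-\ell)^+$, and he pays the second prices with probability at least $\beta$. Revenue is thus at least $\beta(W(v)-I\ell)$. Regret is at most $B-\beta B(1-1/\ln I)$, and $\beta=(1+o(1))/\ln I$. ∎

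### 6.2 Digital Goods and Joint Budget Restrictions

The bounds of Theorem 2 coincide whenever $\bar W=B$. Following Zhang, represent digital goods by letting bidder $i$ value only good $i$.

**Corollary 1.** *Let $V$ be compact and downward closed. Then $MR(V)=\bar W/e$ in each of the following cases:*

1. *the goods are digital;*
2. *$J\ge I$, and whether $v\in V$ depends only on $(|v_1|,\dots,|v_I|)$.*

*Proof.* In the first case, $W(v)=\sum_i|v_i|$ on $V$. In the second, take a profile with total $B$ and move each bidder's total onto a good of his own. ∎

The second case covers any mixture of individual caps and caps on overlapping groups of bidders, provided that every bidder is covered by some cap.

## 7 Discussion

### 7.1 Solution Concept

Proposition 2 applies to every equilibrium. The values in Theorems 1 and 3 are therefore unchanged if the designer selects the equilibrium.

The deviations used in Lemma 1 remain available when bidders observe additional signals. So the values are also unchanged if nature may choose an additional information structure, as in the appendix of Zhang (2022). The common prior, on the other hand, is used when the bidders' incentive constraints are added together.

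Entry auctions have equilibria more generally than (EX) requires. With truthful bids, the game in levels has finite action sets and bounded measurable payoffs. By Milgrom and Weber (1985), such a game has an equilibrium whenever the prior is absolutely continuous with respect to the product of its marginals. This covers priors with a density and priors that are independent across bidders. For other priors I do not claim existence, and the guarantee applies to whichever equilibria exist.

### 7.2 Complementarities

Under an aggregate bound, additivity is not needed for the value $B/e$. Let each $v_i$ be any monotone function on bundles with $v_i(\emptyset)=0$, and write $|v_i|=v_i(\mathcal J)$. Mechanisms now choose lotteries over assignments of bundles.

**Proposition 6.** *If the designer knows only that valuations are monotone and $\sum_i|v_i|\le B$, the minimax regret is $B/e$.*

*Proof.* Additive valuations give the lower bound. For the upper bound, let bids be valuations, and modify $\mathcal M_{N,\varepsilon}$ in three ways.

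First, run the Vickrey–Clarke–Groves auction among the admitted bidders. In the $\varepsilon$-branch, offer the chosen bidder a uniformly random bundle at a uniform price in $[0,B]$. Truthful bidding remains strictly optimal, and (PS) and (EX) hold as before.

Second, use $G(D,b)=\sum_{i\in D}|b_i|$ in (1), so that $\Gamma=pB$. The proof of Lemma 2 is unchanged.

Third, correlate admissions. Fix an integer $n>I^2$. Independently draw $\xi_1,\dots,\xi_I$ uniformly from $\{0,\dots,n-1\}$ and $\zeta$ uniformly from $\{1,\dots,N+n-1\}$. Admit bidder $i$ if $s_i+\xi_i\ge\zeta$.

Let $\sigma_i\in[0,|v_i|]$ be the increase in efficient surplus from adding $i$ to the set $\{k:s_k+\xi_k>s_i+\xi_i\}$. Raising a level $s_i<N$ by one changes admissions only if $\zeta=s_i+\xi_i+1$. In that event it raises $i$'s auction payoff by $\sigma_i$. Thus (3) holds with increment $1/N$ and
$$u_i=\frac N{N+n-1}\,\mathbb E_\xi\,\sigma_i\le|v_i| .$$
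Inequality (5) and Lemma 2 then give $\sum_i\mathbb E[u_i-f_i]\le pB$.

With probability at least $1-I^2/n$, the numbers $s_i+\xi_i$ are distinct. In that event the $\sigma_i$ telescope to the full surplus $W(v)$. Auction payments are nonnegative, so the regret cap is at most
$$\Bigl(p+\varepsilon+1-\frac N{N+n-1}\Bigl(1-\frac{I^2}n\Bigr)\Bigr)B .$$
Let $N\to\infty$, then $n\to\infty$ and $\varepsilon\to0$. ∎

## 8 Concluding Remarks

In the worst case, a designer who knows only a bound on the sum of values does as well as one who also knows how the bound is divided. To achieve this she must give up dominant strategies. In large markets with at least as many goods as bidders, she must also be able to promise subsidies that grow like $e^I$.

Two questions remain. First, I show that $B/e$ is the infimum of regret caps, but not that one mechanism attains it in all equilibria when $I,J\ge2$. Second, suppose that the designer knows only a bound $\bar W$ on the surplus. Theorem 2 then places the minimax regret between $\bar W/e$ and $0.466\,\bar W$. I do not know whether the lower end is exact.
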